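\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear]{natbib}

\def\X{\mathbf{x}}
\def\Y{\mathbf{y}}
\def\W{\boldsymbol{\omega}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\Ev{\mathcal{E}}
\def\Kb{\overline{K}}
\def\MMD{\mathrm{MMD}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\noindent{\LARGE FastMMD without Nets: A Volume Argument for Uniform Convergence}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center} {\bf Abstract} \end{center}
FastMMD estimates the maximum mean discrepancy (MMD) of two samples from $L$ random frequencies. Its main guarantee, due to Zhao and Meng, bounds the error simultaneously for all samples in a compact set. The known derivations of this bound cover a ball by a net, treat a large Lipschitz constant as a separate failure event, and optimize the radius of the net. We give a proof that does none of these things. A large error at one point persists on a ball around that point, and the expected volume of the set of large errors is controlled by Hoeffding's lemma. The proof gives the original constants for both the biased and the unbiased estimate. It also works for every tolerance, whereas the net argument reaches the stated bound only under a side condition. Finally, we show that the companion bound stated for a single Fastfood block is false, and we give a valid bound for independent blocks.

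\section{Introduction}
A two-sample test decides whether two sets of observations come from the same distribution. The MMD \citep{Gretton12} is a standard statistic for this purpose, but for $N$ observations it involves about $N^2$ kernel values. The FastMMD method of \citet{Zhao14} lowers the cost to linear in $N$ by using the random Fourier features of \citet{Rahimi07}. Its main theoretical result (their Theorem~3) says that one draw of the frequencies serves, with high probability, for all samples in a given compact set. Zhao and Meng deduce this in a few lines from Claim~1 of \citet{Rahimi07}, a uniform bound on the kernel error. All the difficulty is in that bound, so a self-contained proof has to deal with it.

Two routes to such kernel bounds are in use. The first is the \emph{net argument} of \citet{Rahimi07}, sharpened by \citet{Sutherland15} and presented in textbook form by \citet{Mohri18}. It is the simplest earlier proof that we know, and recent work still relies on it \citep{Radji26, Wang26}. One estimates the size of a net, takes a union bound over its centers, applies Markov's inequality to the random Lipschitz constant of the error, and balances the two failure probabilities. To bring the result into the advertised form, one must also assume that the tolerance is small relative to the diameter of the domain. The second route is \emph{chaining}. \citet{Sriperumbudur15} combine McDiarmid's inequality, symmetrization and Dudley's entropy bound, and they obtain the optimal rate in $L$ with these heavier tools.

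The awkward feature of a net is that its radius is fixed before the frequencies are drawn, while the appropriate radius depends on them. We avoid this by measuring the volume of the set where the error is large. The idea of bounding a supremum through the size of a neighborhood of the maximizer is not ours. \citet{Salem54} used it for trigonometric polynomials with random signs; see also \citet[Chapter~6]{Kahane85}. There the frequencies are fixed, and Bernstein's inequality supplies a deterministic radius. Here the radius is random and is correlated with the error. We handle this by conditioning on one frequency at a time, the familiar device of size-biasing a sum. The paper makes three contributions:

1. We prove the FastMMD theorem, with its constants, from Hoeffding's lemma and the elementary inequalities of Markov and Jensen. The proof has no covering number, no union bound over centers, no tail estimate for the Lipschitz constant and no parameter to optimize.

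2. The same argument covers all tolerances, with no separate treatment of the range that the net argument leaves out.

3. We give a deterministic counterexample to the single-block Fastfood bound (Theorem~4 of \citealp{Zhao14}), and we extend our proof to independent blocks of frequencies.

\section{Uniform Approximation of MMD for Shift-Invariant Kernels}
We recall the two MMD estimates and their Fourier approximations, and then state the results.

\subsection{Overview of MMD}
Let $\X_1,\dots,\X_N\in\R^d$ be split into two classes, with index sets $I_1$, $I_2$ of sizes $m$, $n$. Let $K(\X-\Y)$ be a real, continuous, positive definite, shift-invariant kernel. The biased and unbiased estimates of the squared MMD \citep{Gretton12} both have the form
\begin{equation}
\MMD^2=\sum_{i,j=1}^N c_{ij}\,K(\X_i-\X_j),\qquad \sum_{i,j=1}^N|c_{ij}|=4. \label{equ:mmd}
\end{equation}
In both, $c_{ij}=-1/(mn)$ when $i$ and $j$ lie in different classes. For $\MMD_{\rm b}^2$, the weight is $1/m^2$ on $I_1\times I_1$ and $1/n^2$ on $I_2\times I_2$. For $\MMD_{\rm u}^2$, which requires $m,n\ge2$, these weights become $1/(m(m-1))$ and $1/(n(n-1))$ for $i\ne j$, and $c_{ii}=0$. In either case each of the four blocks $I_a\times I_b$ has total absolute weight $1$.

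\subsection{Fourier Approximation of MMD}
We take $K(\mathbf 0)=1$. This normalization is implicit in the theorem of \citet{Zhao14}, which inherits it from \citet{Rahimi07}. For other kernels, replace $\epsilon$ by $\epsilon/K(\mathbf 0)$ in the bounds below.

\medskip
\noindent{\bf Theorem~1 (Bochner)} \ \emph{For such a kernel there is a probability measure $p$ on $\R^d$ with $K(\Y)=\E_{\W\sim p}\cos(\W'\Y)$ for all $\Y\in\R^d$.}
\medskip

FastMMD draws $\W_1,\dots,\W_L$ independently from $p$. Its outputs $\overline{\MMD}_{\rm b}^2$ and $\overline{\MMD}_{\rm u}^2$ are the sums \eqref{equ:mmd} with $K$ replaced by
\[
\Kb(\Y)=\frac1L\sum_{k=1}^L\cos(\W_k'\Y).
\]
Appendix~A.1 checks that this agrees with the amplitude formulas used in the original algorithm.

\subsection{Approximation Guarantees}
The following is Theorem~3 of \citet{Zhao14}.

\medskip
\noindent{\bf Theorem~2 (Uniform Convergence of FastMMD)} \ \emph{Let $\M\subset\R^d$ be compact and put $\sigma_p^2=\E_p\|\W\|^2$. For every $\epsilon>0$,
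\[
\Pr\left[\sup_{\X_1,\dots,\X_N\in\M}\left|\overline{\MMD}_{\rm b}^2-\MMD_{\rm b}^2\right|\ge\epsilon\right]
\le 2^{12}\left(\frac{\sigma_p\diam(\M)}{\epsilon}\right)^2\exp\left(-\frac{L\epsilon^2}{64(d+2)}\right),
\]
and likewise for the unbiased estimate.}
\medskip

The complete proof is in Appendix~A.2. It bounds a single event that accounts for both estimates and for all sample sizes.

\citet{Zhao14} also state a result, their Theorem~4, for the Gaussian kernel of bandwidth $\sigma$ when the $L=d$ frequencies form one block of the Fastfood construction \citep{Le13}. It asserts that the probability above is at most
\begin{equation}
2^{20}\left(\frac{\log d\,\diam(\M)}{d\sigma^2\epsilon^2}\right)^2\exp\left(-\frac{d\epsilon^2}{64(d+2)}\right). \label{equ:ff}
\end{equation}
This fails, however the frequencies are generated.

\medskip
\noindent{\bf Claim~3 (One Block Is Not Enough)} \ \emph{Let $K(\Y)=e^{-\|\Y\|^2/2}$, let $\M$ be the closed unit ball, and let $L=d\ge16$. For every choice of $\W_1,\dots,\W_d$ there are samples in $\M$, of any prescribed sizes $m,n\ge2$, on which both approximation errors exceed $1/2$.}
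\medskip

Thus for $\epsilon=1/2$ the probability equals $1$, while \eqref{equ:ff} is at most $2^{26}(\log d/d)^2$, which tends to $0$. The argument given for \eqref{equ:ff} assumes along the way that the quantity in its first parentheses is at least $1$. Under that assumption the bound is true but trivial, since it exceeds $1$ for $\epsilon\le8$ and no error exceeds $8$. What our proof does give for Fastfood is convergence in the number of blocks.

\medskip
\noindent{\bf Claim~4 (Independent Blocks)} \ \emph{Suppose that the frequencies come in $J$ independent blocks of equal size and that each frequency has law $p$. The dependence within a block may be arbitrary. Then Theorem~2 holds with $J$ in place of $L$.}
\medskip

Both claims are proved in Appendix~A.3.

\section{Volume of the Error Set}
This section describes the geometry behind Appendix~A.2 and compares it with the net argument. Write $D=\diam(\M)$.

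\subsection{From a Point to a Ball}
The kernel error $f=\Kb-K$ has a Lipschitz constant $\Lambda$ that can be read off from the frequencies. If $|f|\ge2s$ at some point, then $|f|\ge s$ on the ball of radius $s/\Lambda$ around it. So the set $\{|f|\ge s\}$ occupies a fraction $V\gtrsim(s/(D\Lambda))^d$ of the domain. On the other hand, $\E V$ is an average of tail probabilities at fixed points, and is therefore exponentially small in $L$.

Both the center and the radius of the ball may depend on the frequencies, because neither appears in the definition of $V$. Raising the volume inequality to the power $2/(d+2)$ makes the second moment of $\Lambda$ sufficient, and it produces the factor $d+2$ in the theorem.

\subsection{Comparison with Nets}
A net of radius $r$ leads to a bound $\kappa_1r^{-d}+\kappa_2r^2$, with one term for the centers and one for the Lipschitz constant. Minimizing over $r$ gives the prefactor $(\sigma_pD/\epsilon)^{2d/(d+2)}$. One can raise this exponent to $2$, at a fixed cost in the constant, only while $\sigma_pD/\epsilon$ is bounded below. Accordingly, Proposition~1 of \citet{Sutherland15} states the squared form under a hypothesis that reads $\epsilon\le4\sigma_pD$ in our notation. In the volume argument the square is present from the start, and a single expectation finishes the proof.

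We also need no derivatives. This bypasses the estimate of the gradient at its random maximizer, where \citet[footnote~3]{Sriperumbudur15} found a gap in the original net proof.

\section{Conclusions}
The uniform convergence of FastMMD follows from one comparison of volumes and one expectation, with the original constants and for every tolerance. The proof extends to independent blocks of frequencies, while the single-block Fastfood bound is false. We have not tried to improve the rate in $L$; for that purpose chaining remains the stronger tool.

\section*{Appendix}
\subsection*{A.1 The outputs of FastMMD as weighted sums}
This is only a translation of definitions. For one frequency $\W$, let $A$, $A_1$, $A_2$ be the moduli of $z_1-z_2$, $z_1$, $z_2$, where $z_a$ is the mean of $e^{\sqrt{-1}\,\W'\X_i}$ over $i\in I_a$. The algorithm of \citet{Zhao14} averages over the frequencies the two quantities
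\[
A^2\qquad\text{and}\qquad A^2+\frac{A_1^2-1}{m-1}+\frac{A_2^2-1}{n-1}.
\]
Expanding the squares turns the first into $\sum_{i,j}c_{ij}\cos(\W'(\X_i-\X_j))$ with the biased weights. In the second, adding $A_1^2/(m-1)$ changes the weight $1/m^2$ to $1/(m(m-1))$, and subtracting $1/(m-1)$ removes the diagonal terms. The same happens for $I_2$, which gives the unbiased weights.

\subsection*{A.2 Proof of Theorem~2}
We use Hoeffding's lemma \citep{Hoeffding63}: \emph{if $Z$ has mean zero and takes values in an interval of length $2$, then $\E e^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$.}

Assume $D=\diam(\M)>0$ and $0<\sigma_p<\infty$; otherwise the error vanishes or the bound is infinite. Put
\[
s=\frac\epsilon8,\qquad \theta=\frac2{d+2},\qquad f=\Kb-K,\qquad \Lambda=\frac1L\sum_{k=1}^L\big(\|\W_k\|+\sigma_p\big).
\]
Then $f(\mathbf 0)=0$ and $|f|\le2$. Moreover $f$ is $\Lambda$-Lipschitz on $\R^d$, because $\Y\mapsto\cos(\W'\Y)$ is $\|\W\|$-Lipschitz and $\E\|\W\|\le\sigma_p$. By \eqref{equ:mmd}, every MMD error is at most $4\max_{\|\Y\|\le D}|f(\Y)|$. It therefore suffices to bound the probability of the event
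\[
\Ev=\big\{\,|f(\Y_0)|\ge2s\text{ for some }\|\Y_0\|\le D\,\big\},
\]
and we may assume $s\le1$, since $\Ev$ is otherwise empty. Let $B$ be the closed ball of radius $3D/2$ about the origin, and let $V$ be the fraction of its volume on which $|f|\ge s$.

\medskip
(i) \emph{On $\Ev$, the volume is large.} Since $f(\mathbf 0)=0$, we have $2s\le\Lambda D$. Hence the ball of radius $s/\Lambda$ about $\Y_0$ lies in $B$, and $|f|\ge s$ on it. The ratio of the two radii is $\rho=\epsilon/(12D\Lambda)\le1$, so $V\ge\rho^d\ge\rho^{d+2}$, that is, $V^\theta\ge\rho^2$. Thus, for every outcome,
\begin{equation}
\mathbf 1_{\Ev}\le\left(\frac{12D}{\epsilon}\right)^2\Lambda^2\,V^\theta. \label{equ:vol}
\end{equation}

(ii) \emph{On average the volume is small, even given one frequency.} Fix $k$ and $\Y$. The variable $Lf(\Y)$ is the sum of the independent centered terms $\cos(\W_l'\Y)-K(\Y)$. Bound the $k$th term in absolute value by $2$ and apply Hoeffding's lemma to the others. For either sign, Markov's inequality gives
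\[
\Pr\big[\pm f(\Y)\ge s\mid\W_k\big]\le e^{-Ls^2}\,\E\big[e^{\pm sLf(\Y)}\mid\W_k\big]\le e^{-Ls^2+2s+(L-1)s^2/2}\le e^{2-Ls^2/2}.
\]
Averaging over $\Y\in B$ gives $\E[V\mid\W_k]\le2e^{2-Ls^2/2}$. As $\theta\le2/3$ and $(2e^2)^{2/3}<7$, Jensen's inequality yields
\begin{equation}
\E\big[V^\theta\mid\W_k\big]\le7e^{-Ls^2/(d+2)}. \label{equ:cond}
\end{equation}

(iii) \emph{Take the expectation of \eqref{equ:vol}.} We have $\Lambda^2\le\frac1L\sum_k(\|\W_k\|+\sigma_p)^2$. The $k$th summand depends only on $\W_k$ and has mean at most $4\sigma_p^2$. Applying \eqref{equ:cond} to each summand,
\[
\Pr[\Ev]\le\left(\frac{12D}{\epsilon}\right)^2\cdot4\sigma_p^2\cdot7e^{-Ls^2/(d+2)}
=4032\left(\frac{\sigma_pD}{\epsilon}\right)^2\exp\left(-\frac{L\epsilon^2}{64(d+2)}\right),
\]
and $4032<2^{12}$. \qed

\subsection*{A.3 Proofs of Claim~3 and Claim~4}
For Claim~3, choose a unit vector $\Y$ orthogonal to $\W_1,\dots,\W_{d-1}$. Then $\Kb(\Y)\ge1-2/d$, while $K(\Y)=e^{-1/2}$. Place the first class at $\mathbf 0$ and the second at $\Y$. Pairs within a class contribute no error, so by \eqref{equ:mmd} both errors equal
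\[
2\,\big|\Kb(\Y)-K(\Y)\big|\ge2\left(\tfrac78-e^{-1/2}\right)>\tfrac12 .
\]

For Claim~4, replace $\cos(\W_k'\Y)$ and $\|\W_k\|$ in Appendix~A.2 by their averages over the $k$th block, replace $L$ by $J$, and condition on that block instead of on $\W_k$. The averaged cosines are independent across blocks, lie in $[-1,1]$, have mean $K(\Y)$ and equal $1$ at the origin. Each is Lipschitz with constant the averaged norm, whose second moment is at most $\sigma_p^2$ by convexity. The proof uses no other property of the frequencies. \qed

\end{document}
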